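\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\bK}{\mathbf K}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\bO}{\mathbf\Omega}
\newcommand{\bL}{\mathbf\Delta}
\newcommand{\bS}{\mathbf\Sigma}
\newcommand{\EH}{E^{\mathrm H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{The Gain of Binning over Han's Exponent for a Class of Vector Gaussian Hypothesis Testing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
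\maketitle

\begin{abstract}
We consider distributed testing between two nonsingular zero-mean Gaussian laws, under the condition for which Escamilla, Zaidi and Wigger found the optimal type-II error exponent. We determine how far Han's exponent, which uses no binning, can lie below the optimum in this class. Let the sensor and the detector observe $m\ge1$ and $q\ge2$ dimensions, and let $k=\min\{m,\lfloor q/2\rfloor\}$. The largest gap over the class and over all rates is at most $\sqrt k/2+\log 2$ nats, and is asymptotic to $\sqrt{k/(4\pi)}$ as $k\to\infty$. If only Gaussian test channels are allowed, the gap is unbounded. For a fixed pair in the class with a nonconstant exponent, and a fixed positive rate, we also find the exact $n^{-1/2}$ term of the $n$-letter Ahlswede--Csisz\'ar and Han exponents.
\end{abstract}

\section{Introduction}
A sensor holds a sequence $X^n=(X_1,\ldots,X_n)$ of vectors in $\mathbb R^m$ and describes it at rate $R$ to a detector, which holds a sequence $Y^n$ of vectors in $\mathbb R^q$. The pairs $(X_t,Y_t)$ are i.i.d., with law
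\begin{equation}
\mc H=0:\quad P=\mc N(0,\bK),\qquad\qquad \mc H=1:\quad \bar P=\mc N(0,\bar\bK).
\end{equation}
The detector must guess $\mc H$ with vanishing type-I error probability. The best exponent of its type-II error probability is denoted by $E(R)$.

Ahlswede and Csisz\'ar \cite{AC86} gave a multi-letter formula for this exponent. Han \cite{H87} obtained a single-letter lower bound by quantization, and Shimokawa, Han and Amari \cite{SHA94} added binning. Their scheme is optimal for testing against conditional independence \cite{RW12,ZE19}. Escamilla, Zaidi and Wigger \cite{EZW20} extended this optimality to the pairs $(\bK,\bar\bK)$ that satisfy a condition C. They also gave an example in which $E(R)$ exceeds Han's exponent, the latter being evaluated with Gaussian test channels. Later work has produced better schemes \cite{W22,KW23} and new converses \cite{WG24,WW26}. In particular, Wu and Watanabe \cite{WW26} found new problems for which Han's exponent is optimal, and pointed out that it is not understood when binning is needed.

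Here we ask how large the separation in the example of \cite{EZW20} can be made, for nonsingular pairs satisfying C. With Gaussian test channels it can be made arbitrarily large. For Han's actual exponent it cannot: it is below $1.2$ nats for a scalar sensor, whatever the covariances and the rate. Its worst case in high dimension is asymptotic to $\sqrt{k/(4\pi)}$, where $k=\min\{m,\lfloor q/2\rfloor\}$. The upper bound uses a test channel that hides a Gaussian description among decoys. The lower bound comes from a second-order converse that holds for all test channels. The same converse gives the exact $n^{-1/2}$ term of the multi-letter expression on which the converse of \cite{EZW20} rests.

Under C, Han's exponent reduces to the conditional information bottleneck of \cite{GH03}. The idea that a test channel can imitate binning is familiar from modulo-lattice schemes \cite{ZSE02}. The closest second-order results known to us are the following. Liu, van Handel and Verd\'u \cite{LHV} proved converses of order $\sqrt n$, without the sharp constant, for testing against independence. Li and Li \cite{LL25} and Zhou \cite{Z26} obtained achievability and exact results, respectively, for the excess-distortion probability in discrete Wyner--Ziv coding. From \cite{LL25} we borrow the idea of steering the joint type of source and codeword. Our Lemma~\ref{lem:ext} builds on the single-crossing argument of \cite{GWSV11}, and Lemma~\ref{lem:pt} is a form of the Brascamp--Lieb duality used in \cite{LHV}. The factor $\psi$ below also occurs in variable-length compression with errors \cite{KPV15}.

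Our notation is as follows. Logarithms are natural. Expectations and information measures refer to $P$ unless marked otherwise. Matrices are bold, and $\bK_{X|Y}$ is a conditional covariance matrix. An $m\times m$ matrix acts on a sequence letter by letter, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\langle A^n,B^n\rangle=\frac1n\sum_tA_tB_t^\top$ and $z_+=\max\{z,0\}$. The symbols $g,g_i,g_i'$ denote independent standard normal variables. Their density is $\varphi$, their distribution function is $\Phi$, and $\psi(\lambda)=\varphi(\Phi^{-1}(\lambda))$. Finally, $o_p(a_n)$, for $p=1,2$, is a random term whose $L^p$ norm is $o(a_n)$.

\section{Formal problem statement}
The matrices $\bK$ and $\bar\bK$ are positive definite throughout. The sensor sends $M=\phi_n(X^n)\in\{1,\ldots,\mathsf W_n\}$, and the detector forms a guess $\hat{\mc H}$ from $(M,Y^n)$. Let $\alpha_n=P(\hat{\mc H}=1)$ and $\beta_n=\bar P(\hat{\mc H}=0)$.

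\begin{definition}[Optimal exponent]
$E(R)$ is the supremum of $\liminf-\frac1n\log\beta_n$ over all schemes with $\alpha_n\to0$ and $\limsup\frac1n\log\mathsf W_n\le R$.
\end{definition}

\begin{definition}[$n$-letter exponents]
The $n$-letter Ahlswede--Csisz\'ar and Han exponents are
\begin{align}
E_n(R)&=\sup_{\phi_n:\ \log\mathsf W_n\le nR}\ \frac1nD(P_{MY^n}\|\bar P_{MY^n}),\\
\EH_n(R)&=\sup_{P_{M|X^n}:\ I(M;X^n)\le nR}\ \inf_{\tilde P}\ \frac1nD(\tilde P_{MX^nY^n}\|P_{M|X^n}\bar P_{X^nY^n}).\label{eq:han}
\end{align}
In \eqref{eq:han}, $M$ takes values in any standard Borel space, and the infimum is over all laws with $\tilde P_{MX^n}=P_{MX^n}$ and $\tilde P_{MY^n}=P_{MY^n}$. Han's exponent is $\EH=\EH_1$.
\end{definition}

\section{Gap to the optimal exponent under condition C}
Let $U=\E_{\bar P}[X|Y]$, written in a basis of its support. It is a linear function of $Y$, possibly void. Condition C is stated in \cite{EZW20} in matrix form. It is used there through the following consequence, which is all that we assume:
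\begin{equation}
\textnormal{C}:\quad P_{XU}\text{ minimizes }D(\,\cdot\,\|\bar P_{XU})\text{ among all couplings of }P_X\text{ and }P_U.
\end{equation}
Under C, by \cite[Lemma 1 and Section IV]{EZW20},
\begin{equation}
E(R)=E_0+f(R),\qquad f(R)=\sup_{P_{M|X}:\ I(M;X|U)\le R}I(M;Y|U),
\end{equation}
where $E_0=D(P_{XU}\|\bar P_{XU})+D(P_{Y|U}\|\bar P_{Y|U}|P_U)$.

\begin{theorem}\label{thm:gap}
Let $m\ge1$, $q\ge2$ and $k=\min\{m,\lfloor q/2\rfloor\}$. Let $\gap(m,q)$ be the supremum of $E(R)-\EH(R)$ over all $R\ge0$ and all pairs $(\bK,\bar\bK)$ of these dimensions that satisfy \textnormal{C}. Then $\gap(m,q)\le\frac12\sqrt k+\log2$, and as $k\to\infty$,
\begin{equation}
\sqrt{\frac k{4\pi}}-o(\sqrt k)\ \le\ \gap(m,q)\ \le\ \sqrt{\frac k{4\pi}}+O(\log k).
\end{equation}
If $M$ in Han's exponent is required to be jointly Gaussian with $X$, the supremum is infinite.
\end{theorem}
\begin{IEEEproof}
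The proof is given in Section~\ref{sec:p1}.
\end{IEEEproof}

The second result concerns a fixed pair. Since $\bK_{X|Y}\preceq\bK_{X|U}\preceq\bK_X$, an invertible linear map of $X$ brings us to
\begin{equation}
\bK_{X|U}=\bI,\qquad \bK_{X|Y}^{-1}=\bI+\bG,\qquad \bK_X^{-1}=\bI-\bJ,
\end{equation}
with $\bG=\mathrm{diag}(\gamma_j)\succeq0$ and $0\preceq\bJ\prec\bI$. For $\lambda\in(0,1)$, define the Gaussian test channel
\begin{equation}
S=\bO X+\bO^{1/2}N_0,\qquad \bO=\mathrm{diag}(\omega_j),\qquad \omega_j=\Big(\frac{1-\lambda}\lambda\gamma_j-1\Big)_+,
\end{equation}
where $N_0\sim\mc N(0,\bI)$ is independent of $(X,Y)$. It satisfies
\[
R_\lambda\triangleq I(S;X|U)=\frac12\sum_j\log(1+\omega_j),\qquad I(S;Y|U)=\frac12\sum_j\log\frac{(1+\gamma_j)(1+\omega_j)}{1+\gamma_j+\omega_j}.
\]
Put $c(\lambda)=I(S;Y|U)-\lambda R_\lambda$. These channels attain $f$ (see \cite{ZE19}, or take $n=1$ in Lemma~\ref{lem:ext}):
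\begin{equation}\label{eq:tan}
f(R)\le c(\lambda)+\lambda R\quad\text{for all }R\ge0,\text{ with equality at }R=R_\lambda.
\end{equation}
The function $E$ is nonconstant exactly when $\bG\ne0$. In that case every $R>0$ equals $R_\lambda$ for a unique $\lambda$, the slope of $E$ at $R$. Finally, let
\begin{equation}\label{eq:sig}
\bL=\bO(\bI+\bO)^{-1},\qquad \sigma^2=\Tr(\bJ\bL)-\tfrac12\Tr\big((\bJ\bL)^2\big).
\end{equation}

\begin{theorem}\label{thm:n}
Assume \textnormal{C} and $\bG\ne0$, and fix $R=R_\lambda>0$. As $n\to\infty$, both $E_n(R)$ and $\EH_n(R)$ equal
\begin{equation}
E(R)-\frac{\sigma\,\psi(\lambda)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Section~\ref{sec:p2}. It does not use Theorem~\ref{thm:gap}.
\end{IEEEproof}

\begin{remark}\label{rem}
The converse in \cite{EZW20} proceeds by bounding $E_n(R)$, so Theorem~\ref{thm:n} identifies the slack in that argument. Moreover, product channels give $\EH_n\le\EH_{nl}$ for all $l$. Hence, if $\sigma>0$, then $\EH_n(R)<E(R)$ for every $n$. If $\sigma=0$, then $\bO\bJ=0$, so $S$ is independent of $U$ and already attains $E(R)$ in \eqref{eq:han}.
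\end{remark}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:p1}
We begin by evaluating the infimum in \eqref{eq:han}. Let $Q=P_{XU}P_{Y|U}$.

\begin{lemma}\label{lem:red}
Under \textnormal{C} there are quadratic polynomials $a$ and $b$ with $\log\frac{dQ}{d\bar P}(x,y)=a(x)+b(y)$ and $\E[a(X)+b(Y)]=E_0$. The infimum in \eqref{eq:han} equals $E_0+\frac1nI(M;Y^n|U^n)$, and $E_n\le\EH_n$.
\end{lemma}
\begin{IEEEproof}
Consider the Gaussian couplings in C, and differentiate the divergence with respect to the cross-covariance. Stationarity says that the inverse covariance matrices of $P_{XU}$ and $\bar P_{XU}$ have the same off-diagonal block. So $\log(dP_{XU}/d\bar P_{XU})$ has no term that mixes $x$ and $u$. Since $\bar P=\bar P_{XU}\bar P_{Y|U}$, the first claim follows.

For every admissible $\tilde P$, this claim and data processing give
\[
D(\tilde P\|P_{M|X^n}\bar P^n)=nE_0+D(\tilde P\|P_{M|X^n}Q^n)\ge nE_0+I(M;Y^n|U^n).
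\]
Equality holds for $\tilde P=P_{MX^nU^n}P_{Y^n|MU^n}$. Data processing also bounds $D(P_{MY^n}\|\bar P_{MY^n})$ by the left side, so $E_n\le\EH_n$.
\end{IEEEproof}

We next record some facts about $S$. For $O\in\{U,Y,X\}$ let $\imath_O=\log\frac{dP_{S|O}}{dP_S}(S)$. This is a quadratic polynomial in $O$ and in $S\in\mathrm{range}(\bO)$. Let $\bar\imath_U=\E[\imath_U|X,S]$, $A=\E[X|U]$ and $W=X-A$. Comparing covariances shows that $A=\bJ X+Z$, with $Z\sim\mc N(0,\bJ)$ independent of $(X,S)$.

The polynomial $\imath_U$ depends on $U$ through $A$. Its gradient in $A$ is
\[
\E[W|S,U]=(\bI-\bL)S-\bL A=\eta-\bL Z,\qquad\text{where }\eta=(\bI-\bL)S-\bL\bJ X.
\]
Therefore
\begin{equation}\label{eq:G}
G\triangleq\imath_U-\bar\imath_U=\eta^\top Z-\tfrac12\big(Z^\top\bL Z-\Tr(\bJ\bL)\big).
\end{equation}
The covariance of $\E[W|S,U]$ is $\bL$, so that of $\eta$ is $\bL-\bL\bJ\bL$. It follows that $\Var G=\sigma^2$.

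We have $\rank\bJ\le\dim U$ and $\rank\bO\le\rank\bG\le\min\{m,q-\dim U\}$. Thus $\bJ\bL$ has at most $k$ nonzero eigenvalues, all in $(0,1)$, and $\sigma^2\le k/2$. Likewise, $(S,U)$ has at most $k$ nonzero canonical correlations $r_i$. In canonical coordinates,
\begin{equation}\label{eq:can}
\imath_U-\E\imath_U=\tfrac12\sum_ir_i\big(g_i^2-g_i'^2\big),\qquad\text{so that }\Var\imath_U\le k.
\end{equation}

The loss will be measured by the $1$-Lipschitz function $\rho(z)=z_+-\lambda z$. Differentiation in $\theta$ gives
\begin{equation}\label{eq:pin}
\min_\theta\E\rho(\theta-\sigma g)=\sigma\psi(\lambda),\qquad\text{attained at }\theta^*=\sigma\Phi^{-1}(\lambda).
\end{equation}

\begin{lemma}\label{lem:list}
For every $\lambda\in(0,1)$ there is a channel $P_{M|X}$ with $I(M;Y|U)-\lambda I(M;X)\ge c(\lambda)-\ell$, where
\[
\ell=\min\Big\{\tfrac12\sqrt k+\log2,\ \sqrt{k/(4\pi)}+C_0\log(k+1)\Big\}
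\]
and $C_0$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
Let $T$ be an integer-valued function of $(X,S)$ with finite variance, let $\theta\in\mathbb R$, and put $L=\lceil e^{T+\theta}\rceil$. Form a list of length $L$ with $S$ in a uniformly random position $\Pi$. Fill the other positions with independent draws from $P_{S|T}$. Let $M$ consist of $T$ and the list.

Given $T$, the list is i.i.d.\ and independent of $\Pi$. Expanding $I(M,\Pi;O)=I(S,T;O)$ thus gives
\[
I(M;O)=I(S,T;O)-\E\log L+H(\Pi|M,O),\qquad O\in\{U,Y,X\}.
\]
Now $H(\Pi|M,Y)\ge H(\Pi|M,X)\ge0$ and $I(S,T;X)\le R_\lambda+\E\imath_U+H(T)$. Hence
\begin{equation}\label{eq:l1}
I(M;Y|U)-\lambda I(M;X)\ge c(\lambda)-H(T)+\lambda\E[T+\theta-\imath_U]-H(\Pi|M,U).
\end{equation}
Let $\imath'(s)=\log\frac{dP_{S|UT}}{dP_{S|T}}(s)$. Given $(M,U)$, a position that holds $s$ has probability proportional to $e^{\imath'(s)}$. Given $(S,T,U)$, this weight has mean one for each decoy. Jensen's inequality yields
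\[
H(\Pi|M,U)\le\E\log\big(1+(L-1)e^{-\imath'(S)}\big)\le\log2+\E\big(T+\theta-\imath'(S)\big)_+.
\]
By Bayes' rule, $\imath'(S)\ge\imath_U+\log P(T|S,U)+\log P(T)$, so $\E(\imath_U-\imath'(S))_+\le2H(T)$. The right side of \eqref{eq:l1} is therefore at least
\[
c(\lambda)-\log2-3H(T)-\E\rho(T+\theta-\imath_U).
\]

First take $T=0$ and $\theta=\E\imath_U$. Then $\E\rho(\theta-\imath_U)=\frac12\E|\imath_U-\E\imath_U|\le\frac12\sqrt k$, which gives the first bound.

Next take $T=\lfloor\bar\imath_U\rfloor$ and $\theta=\theta^*$. Then $\Var T\le(\sqrt k+1)^2$, so $H(T)=O(\log(k+1))$. Also $\E\rho(T+\theta-\imath_U)\le1+\E\rho(\theta^*-G)$. By \eqref{eq:can}, $\imath_U$ is a constant plus a quadratic form of operator norm at most $1/2$ in standard normal variables. Conditioning on $(X,S)$ compresses this form to a subspace. Hence $G$ has the law of $\sum_i\mu_i(g_i^2-1)$, with $|\mu_i|\le1$ and $2\sum_i\mu_i^2=\sigma^2$.

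A sum of independent centered variables $\xi_i$ with total variance $\sigma^2>0$ is within $\sigma^{-2}\sum_i\E|\xi_i|^3$ of $\mc N(0,\sigma^2)$ in Wasserstein-1 distance \cite{G10}. For $G$ this is at most an absolute constant. By \eqref{eq:pin}, $\E\rho(\theta^*-G)\le\sigma\psi(\lambda)+O(1)$, which is trivial if $\sigma=0$. Finally, $\sigma\psi(\lambda)\le\sqrt{k/2}\,/\sqrt{2\pi}$.
\end{IEEEproof}

\emph{Upper bounds.} By Lemma~\ref{lem:red} and time sharing, $f^{\mathrm H}=\EH-E_0$ is concave and nondecreasing, with $0\le f^{\mathrm H}(R)\le f(R)\le R$. At $R>0$ it therefore has a supergradient $\lambda\in[0,1]$, and every $M$ satisfies
\[
f^{\mathrm H}(R)-\lambda R\ge I(M;Y|U)-\lambda I(M;X).
\]
If $0<\lambda<1$, Lemma~\ref{lem:list} and \eqref{eq:tan} give $f^{\mathrm H}(R)\ge f(R)-\ell$. If $\lambda=1$, a constant $M$ gives $f^{\mathrm H}(R)\ge R\ge f(R)$. If $\lambda=0$, the lemma gives $f^{\mathrm H}(R)\ge c(\lambda')-\ell\ge f(R)-\lambda'R-\ell$ for all $\lambda'\in(0,1)$, and we let $\lambda'\to0$. Thus $\gap(m,q)\le\ell$.

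\emph{Lower bound.} Let $U\sim\mc N(0,v)$ and $W,N\sim\mc N(0,1)$ be independent, and let $P$ be the law of
\begin{equation}\label{eq:ex}
X=U+W,\qquad Y=(U,\ \sqrt\gamma\,W+N),\qquad\gamma>1.
\end{equation}
Under $\bar P$, replace the second coordinate of $Y$ by an independent copy. Then $\E_{\bar P}[X|Y]=U$ and $\bar P_{XU}=P_{XU}$, so C holds. At $\lambda=1/2$ we have $\bJ\bL=\frac v{1+v}(1-\frac1\gamma)$. Hence $\sigma^2\to1/2$ as $v,\gamma\to\infty$.

Take $k$ independent copies of this pair. Pad them to dimensions $(m,q)$ with independent coordinates that are standard normal under both hypotheses. Condition C still holds, and by Lemma~\ref{lem:red} the padding changes neither exponent. With $R=R_{1/2}$, the gap of the new pair at rate $kR$ is $k(E(R)-\EH_k(R))$. By Theorem~\ref{thm:n} this equals $\sigma\sqrt{k/(2\pi)}+o(\sqrt k)$. Let $k\to\infty$, and then $v,\gamma\to\infty$.

\emph{Gaussian test channels.} Take one padded copy of \eqref{eq:ex}. A Gaussian test channel with $I(M;X)\le R$ increases the precision of $X$ by some $\omega\le(e^{2R}-1)/(1+v)$. So $I(M;Y|U)\le\frac12\log(1+\omega)\to0$ as $v\to\infty$. On the other hand, $f(R)=\frac12\log\frac{1+\gamma}{1+\gamma e^{-2R}}$ does not depend on $v$ and tends to $R$ as $\gamma\to\infty$. Since $R$ is arbitrary, the supremum is infinite. \hfill$\blacksquare$

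\section{Proof of Theorem~\ref{thm:n}}\label{sec:p2}
By Lemma~\ref{lem:red}, it suffices to bound $\EH_n$ from above and $E_n$ from below. For the upper bound we extract from any nearly optimal $M$ a sequence that behaves like the output of the Gaussian test channel. We first collect two facts used in both directions, and then prove three lemmas.

Put $V_j=(1+\gamma_j)\gamma_j^{-1/2}\E[W_j|Y]$ if $\gamma_j>0$, and let $V_j$ be an independent standard normal variable otherwise. Then $V=\bG^{1/2}W+N$, where $U,W,N$ are independent and $W,N\sim\mc N(0,\bI)$. The law $P_{X|Y}$ depends on $Y$ only through $(U,V)$. Define
\[
\kappa(w)=c(\lambda)+\frac12\sum_j\Big(\frac{\gamma_j}{1+\gamma_j}-\lambda\Big)_+(w_j^2-1).
\]
The first fact is the identity
\begin{equation}\label{eq:id}
\E[\imath_Y|X,S,U]=(1-\lambda)\imath_U+\lambda\imath_X+\kappa(W).
\end{equation}
Indeed, with $d_j^*=1/(1+\omega_j)$ and $\varepsilon=W-\E[W|S,U]$,
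\begin{align*}
2(\imath_X-\imath_U)&=\sum_j\big[-\log d_j^*-\varepsilon_j^2/d_j^*+W_j^2\big],\\
2\,\E[\imath_Y-\imath_U|X,S,U]&=\sum_j\Big[\log\frac{1+\gamma_j}{1+\gamma_jd_j^*}-\frac{1+\gamma_j\varepsilon_j^2}{1+\gamma_jd_j^*}+\frac{1+\gamma_jW_j^2}{1+\gamma_j}\Big].
\end{align*}
The terms with $\omega_j=0$ vanish. For the others $\gamma_jd_j^*/(1+\gamma_jd_j^*)=\lambda$, so $\varepsilon_j$ cancels and \eqref{eq:id} follows. As an identity of polynomials, it holds at all $x$, $u$ and $s\in\mathrm{range}(\bO)$.

Now let $S^n$ be any random sequence with letters in $\mathrm{range}(\bO)$. Write $\imath_O^n$, $\bar\imath_U^n$, $\kappa^n$ and $G_n$ for the sums of the corresponding polynomials over the $n$ letters. Call $S^n$ \emph{typical} if the empirical second moments of $(X^n,S^n)$ converge in $L^1$ to the second moments of $(X,S)$. The second fact is the following. Let $S^n$ be typical, let $\zeta$ be integrable, and let $(X^n,S^n,\zeta)$ be independent of $Z^n$. Then
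\begin{equation}\label{eq:clt}
\E\rho(\zeta-G_n)=\E\rho(\zeta-\sigma\sqrt n\,g)+o(\sqrt n).
\end{equation}
To see this, condition on $(X^n,S^n,\zeta)$ and rotate the time axis so that $\eta_t=0$ for $t>m$. This preserves the law of $Z^n$ and the sum $\sum_tZ_t^\top\bL Z_t$. By \eqref{eq:G}, apart from $m$ quadratic terms, $G_n$ is a normal variable of variance $nv_n$ plus an independent i.i.d.\ sum, where $v_n=\Tr(\bJ\langle\eta^n,\eta^n\rangle)$. So the conditional law of $G_n/\sqrt n$ is within $|v_n-\E\eta^\top\bJ\eta|^{1/2}+o(1)$ of $\mc N(0,\sigma^2)$ in Wasserstein-1 distance, with a deterministic $o(1)$. Averaging gives \eqref{eq:clt}.

\begin{lemma}\label{lem:ext}
In this lemma, let $W^n$ have any bounded density with respect to $\mc N(0,\bI)^n$, and let $T$ be any random variable. Let $V^n=\bG^{1/2}W^n+N^n$, with $N^n$ standard normal and independent of $(W^n,T)$. Put
\[
D_W=D(P_{W^n|T}\|\mc N(0,\bI)^n|P_T),\qquad D_V=D(P_{V^n|T}\|\mc N(0,\bI+\bG)^n|P_T),
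\]
and assume $D_W<\infty$. Then $\delta\triangleq\frac1n(\lambda D_W-D_V+\E\kappa^n)\ge0$.

Further, let $\mathsf b_s$ be an independent standard Brownian motion in $\mathbb R^{mn}$. Let $\hat W_s$ and $\bS_s$ be the conditional mean and covariance of $W^n$ given $\mc F_s=(T,V^n,sW^n+\mathsf b_s)$, and let $\bD=(\bI+\bO+\bG)^{-1}$. If $\delta\to0$ as $n\to\infty$, then there are $s_n\to0$ with
\begin{equation}\label{eq:stab}
\E\|\bS_{s_n}-\bD\otimes\bI_n\|_F^2=o(n),\qquad\E|\hat W_{s_n}-\hat W_0|^2=o(n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $T$, reveal $W^n$ gradually in Gaussian noise. Let the matrix of signal-to-noise ratios run first through $t\bG$, $0\le t\le1$, and then through $\bG+s\bI$, $s\ge0$. Let $e_j(r)$ be the per-letter minimum mean-square error of component $j$ when its ratio is $r$. If $\gamma_j=0$, take $e_j(0)$ at $s=0$. Let $p_j$ be the per-letter second moment of component $j$. The I-MMSE formula \cite{GSV05,PP09} gives $I(W^n;V^n|T)=\frac n2\sum_j\int_0^{\gamma_j}e_j$, and hence
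\begin{align}
\frac2nD_V&=\sum_j\Big[\frac{\gamma_j(p_j-1)}{1+\gamma_j}+\int_0^{\gamma_j}\Big(\frac1{1+r}-e_j(r)\Big)dr\Big],\label{eq:dv}\\
\frac2nD_W&\ge\sum_j\Big[p_j-1+\int_0^\infty\Big(\frac1{1+r}-e_j(r)\Big)dr\Big].\label{eq:dw}
\end{align}
Here \eqref{eq:dw} follows from data processing and from \eqref{eq:dv} at $\bG+s\bI$, as $s\to\infty$.

For $r'>r$, estimating the current error linearly from the new observations gives $1/e_j(r')\ge1/e_j(r)+r'-r$. So $1/e_j(r)-r$ is nondecreasing and at least $1/p_j$. Call its value at $r=\gamma_j$ by the name $1/d_j$, and let $\tilde e_j(r)=d_j/(1+rd_j)$. Then $d_j\le p_j$, $e_j\ge\tilde e_j$ on $[0,\gamma_j]$, and $e_j\le\tilde e_j$ on $[\gamma_j,\infty)$. Define
\[
\chi_j(d)=\Big(\lambda-\frac{\gamma_j}{1+\gamma_j}\Big)_+(d-1)+\log\frac{1+\gamma_jd}{1+\gamma_j}-\lambda\log d,
\]
so that $\sum_j\chi_j(d_j^*)=-2c(\lambda)$. Substitution in \eqref{eq:dv} and \eqref{eq:dw} gives
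\[
2\delta\ge\sum_j\Big[\chi_j(d_j)-\chi_j(d_j^*)+\lambda\int_{\gamma_j}^\infty(\tilde e_j-e_j)\Big].
\]
The function $d\chi_j'(d)$ is strictly increasing and vanishes at $d_j^*$. So $\chi_j$ strictly decreases up to $d_j^*$ and strictly increases afterwards. This proves $\delta\ge0$.

If $\delta\to0$, then $d_j\to d_j^*$ and the integrals tend to zero. Since $e_j$ is monotone, $e_j(\gamma_j+s)$ then converges boundedly, for each $s\ge0$, to the $j$th diagonal entry of $\bD_s=(\bD^{-1}+s\bI)^{-1}$. We use the identity $\frac d{ds}\E\Tr\bS_s=-\E\Tr\bS_s^2$ \cite{PP09}. Expanding the square gives
\[
\frac1n\int_0^1\E\|\bS_s-\bD_s\otimes\bI_n\|_F^2\,ds\ \longrightarrow\ \Tr\Big(\bD_0-\bD_1-\int_0^1\bD_s^2\,ds\Big)=0.
\]
Averaging over an interval $[0,\epsilon_n]$ that shrinks slowly enough yields $s_n\to0$ with the first property in \eqref{eq:stab}. The second follows from $\E|\hat W_{s_n}-\hat W_0|^2=\int_0^{s_n}\E\Tr\bS_s^2\,ds$.
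\end{IEEEproof}

Consider now a channel $P_{M|X^n}$ with $I(M;X^n)<\infty$. For $O\in\{U,Y,X\}$ let $F_O=\log\frac{dP_{M|O^n}}{dP_M}(M)$, and let $\mc G=(M,X^n,U^n)$. The next lemma says that one half of \eqref{eq:id} survives for every channel.

\begin{lemma}\label{lem:pt}
The variable $\Upsilon=\E[F_Y|\mc G]-(1-\lambda)F_U-\lambda F_X-\kappa^n$ satisfies $\E\Upsilon_+\le1$.
\end{lemma}
\begin{IEEEproof}
With $T=(M,U^n)$ we have $F_X-F_U=\log\frac{dP_{W^n|T}}{dP_{W^n}}$ and $F_Y-F_U=\log\frac{dP_{V^n|T}}{dP_{V^n}}$. The event $\mc A=\{\Upsilon>0\}$ is determined by $(W^n,T)$. If it has positive probability, Lemma~\ref{lem:ext} applies to $P(\cdot|\mc A)$. Under this law,
\[
D_W=\E[F_X-F_U-\log P(\mc A|T)\mid\mc A],\qquad D_V\ge\E[F_Y-F_U\mid\mc A],
\]
where the difference in the second relation is a divergence. Hence $\E[\Upsilon1_{\mc A}]\le\lambda\,\E[-P(\mc A|T)\log P(\mc A|T)]\le1$.
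\end{IEEEproof}

\begin{lemma}\label{lem:word}
Suppose that $I(M;Y^n|U^n)-\lambda I(M;X^n|U^n)\ge nc(\lambda)-o(n)$. Then there are functions $S^n$ and $\zeta_0$ of $(M,X^n)$ such that $S^n$ is typical and
\begin{equation}\label{eq:FY}
F_Y=\imath_Y^n+\zeta_0+o_2(\sqrt n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:ext} applies with $T=(M,U^n)$ and $\delta\to0$. Let $\bH=\bJ+\bG$ and $B=(\bI+\bG)\E[X|Y]$. Comparing covariances gives $B=\bH X+\Xi$, with $\Xi\sim\mc N(0,\bH)$ independent of $X$. Put $B_s=B^n+sX^n+\mathsf b_s$. The law of $X^n$ given $\mc F_s$ is proportional to
\[
\exp\big(x^\top B_s-\tfrac12x^\top(\bH+s\bI)x\big)\,P_{X^n|M}(dx).
\]
Its mean $\hat X_s$ is thus a smooth function of $B_s$, with Jacobian $\bS_s$.

Given $(M,X^n)$, the vector $B_s$ is Gaussian, and its covariance has bounded operator norm for $s\le1$. By the Gaussian Poincar\'e inequality and \eqref{eq:stab}, $\hat X_{s_n}-\bD B_{s_n}$ differs by $o_2(\sqrt n)$ from its conditional mean given $(M,X^n)$. Define $S^n$ by calling this mean $\bD S^n$. Since $B_{s_n}=B^n+o_2(\sqrt n)$, the second part of \eqref{eq:stab} gives
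\begin{equation}\label{eq:lin}
\hat X_s=\bD(B^n+S^n)+o_2(\sqrt n)\qquad\text{for }s=0\text{ and for }s=s_n.
\end{equation}

We check typicality. Let $\hat X=\hat X_{s_n}$ and $\mc E=X^n-\hat X$. Given $\mc F_{s_n}$, each entry of $\langle\mc E,\hat X\rangle$ has second moment at most $\|\bS_{s_n}\|_F|\hat X|^2/n^2$. Since $\E\|\bS_{s_n}\|_F=O(\sqrt n)$, the Cauchy--Schwarz inequality gives $\langle\mc E,\hat X\rangle=o_1(1)$. Hence
\[
\langle\mc E,\mc E\rangle=\bK_X-\langle\hat X,\hat X\rangle+o_1(1).
\]
The main term is a function of $\mc F_{s_n}$. So $\langle\mc E,\mc E\rangle$ is within $o_1(1)$ of its conditional mean given $\mc F_{s_n}$, which is $\bD+o_1(1)$ by \eqref{eq:stab}. Thus both $\langle\mc E,\mc E\rangle$ and $\langle\mc E,X^n\rangle$ tend to $\bD$ in $L^1$.

By \eqref{eq:lin}, $\mc E=\mc E'-\bD\Xi^n+o_2(\sqrt n)$, where $\mc E'=X^n-\bD(\bH X^n+S^n)$. The pair $(X^n,\mc E')$ is independent of $\Xi^n$. Therefore, in $L^1$,
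\[
\langle\mc E',X^n\rangle\to\bD,\qquad\langle\mc E',\mc E'\rangle\to\bD-\bD\bH\bD.
\]
For the Gaussian test channel, $\E[X|S,Y]=\bD(B+S)$ with error covariance $\bD$, so $X-\bD(\bH X+S)$ has exactly these second moments. As $\bD$ is invertible, the empirical second moments of $(X^n,S^n)$ converge to those of $(X,S)$. In particular, the components of $S^n$ with $\omega_j=0$ are $o_2(\sqrt n)$. We set them to zero, which makes $S^n$ typical and preserves \eqref{eq:lin}.

Finally, by Bayes' rule $F_Y$ is a function of $(M,B^n)$, with gradient $\hat X_0-(\bI+\bG)^{-1}B^n$ in $B^n$. In the same way, the gradient of $\imath_Y^n$ is $\bD(B^n+S^n)-(\bI+\bG)^{-1}B^n$. The difference is $o_2(\sqrt n)$ by \eqref{eq:lin}. The Poincar\'e inequality, applied given $(M,X^n)$, proves \eqref{eq:FY}.
\end{IEEEproof}

\emph{Converse.} Let $I(M;X^n)\le nR$. We show that
\begin{equation}\label{eq:conv}
I(M;Y^n|U^n)\le nf(R)-\sigma\psi(\lambda)\sqrt n+o(\sqrt n).
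\end{equation}
We may discard the $n$ for which the left side is below $nf(R)-\sigma\psi(\lambda)\sqrt n$. Along the others, Lemma~\ref{lem:word} applies by \eqref{eq:tan}. Take the conditional expectation of \eqref{eq:FY} given $\mc G$ and use \eqref{eq:id}. Since $F_X$, $\imath_X^n$ and $\bar\imath_U^n$ are functions of $(M,X^n)$, there is an integrable function $\zeta$ of $(M,X^n)$ with
\begin{equation}\label{eq:key}
\E[F_Y|\mc G]-\lambda F_X-\kappa^n=(1-\lambda)(G_n-\zeta)+o_1(\sqrt n).
\end{equation}
Taking expectations gives
\[
I(M;Y^n)\le nf(R)+(1-\lambda)\E[G_n-\zeta]+o(\sqrt n).
\]
On the other hand, \eqref{eq:key} and Lemma~\ref{lem:pt} give $F_U\ge G_n-\zeta-o_1(\sqrt n)$. Also $\E(-F_U)_+\le\E e^{-F_U}\le1$. Hence
\[
I(M;U^n)\ge\E(G_n-\zeta)_+-o(\sqrt n).
\]
Subtract, and note that $z_+-(1-\lambda)z=\rho(-z)$. This yields $I(M;Y^n|U^n)\le nf(R)-\E\rho(\zeta-G_n)+o(\sqrt n)$. Now \eqref{eq:clt} and \eqref{eq:pin} prove \eqref{eq:conv}, and Lemma~\ref{lem:red} gives the upper bound on $\EH_n(R)$.

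\emph{Achievability.} Let $\Theta_n=\imath_X^n-\bar\imath_U^n-nR$, and fix an integer $\nu$. Given $X^n$, draw $\nu$ independent sequences from $P_{S|X}^n$, and keep as $S^n$ the one whose $\Theta_n$ is closest to $\theta^*\sqrt n$. This channel has density at most $\nu$ with respect to $P^n_{S|X}$. So $S^n$ is typical, and its conditional density $w$ with respect to $P_S^n$ is at most $\nu e^{\imath_X^n}$.

By the central limit theorem, the $\nu$ values of $\Theta_n/\sqrt n$ converge jointly to $(\tau_0g_0+\tau_1g_l)_{1\le l\le\nu}$, with bounded second moments. Here $\tau_1>0$, because $\imath_X-\bar\imath_U$ contains $S_j^2$ with a nonzero coefficient whenever $\omega_j>0$. By \eqref{eq:clt} and \eqref{eq:pin},
\begin{equation}\label{eq:steer}
\limsup_{n\to\infty}\frac{\E\rho(\Theta_n-G_n)}{\sqrt n}\le\sigma\psi(\lambda)+\E\min_{1\le l\le\nu}|\tau_0g_0+\tau_1g_l-\theta^*|.
\end{equation}
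The last term tends to zero as $\nu\to\infty$.

We turn this channel into an encoder by the Poisson functional representation \cite{LE18}. Let $(S^n(i),t_i)$ be the points of a Poisson process whose intensity is $P_S^n$ times Lebesgue measure on $(0,\infty)$. Let $i^*$ minimize $t_i/w(S^n(i)|X^n)$. Given $X^n$, the sequence $S^n=S^n(i^*)$ then has density $w$, and the minimum $\xi$ is exponential with mean one.

Give the points independent uniform labels from a set of size $\mathsf W'=\lfloor e^{nR}/(5n^4)\rfloor$. The sensor sends the label of $i^*$, together with
\[
\hat a=\Big\lfloor\sum_ta(X_t)\Big\rfloor\qquad\text{and}\qquad\hat\jmath=\lceil\log t_{i^*}\rceil\le\imath_X^n+\log(\nu\xi)+1.
\]
If $|\hat a|>n^2$ or $|\hat\jmath|>n^2$, it sends a failure symbol instead. For large $n$ this uses at most $e^{nR}$ messages. Failure has $P$-probability $O(n^{-2})$, by Chebyshev's inequality and the bound $P(\min_it_i\le e^{-n^2})\le e^{-n^2}$.

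Define $\Lambda(M,Y^n)=1$ on failure, and otherwise
\[
\Lambda=1+e^{\hat a+\sum_tb(Y_t)}\sum_i\exp\big(\imath_Y^n(i)-\max\{\imath_U^n(i),\ \hat\jmath-nR\}\big).
\]
The sum is over the points that carry the received label and have $t_i\le e^{\hat\jmath}$, and $\imath^n_O(i)$ is evaluated at $S^n(i)$. By the Donsker--Varadhan and Jensen inequalities,
\[
nE_n(R)\ge\E\log\Lambda-\log\E_{\bar P}\Lambda,
\]
where both expectations include the random code.

By Lemma~\ref{lem:red}, $\E_{\bar P}\Lambda-1$ is at most the mean of the sum over $i$ under $Q$. The term $i=i^*$ contributes at most $\nu$, because $e^{\imath_Y-\imath_U}$ has mean one under $P_{S|X}Q$. Every other point carries the received label with probability $1/\mathsf W'$. For each fixed $j$, the mean of $\sum_{t_i\le e^j}e^{\imath_Y^n(i)}$ is $e^j$. Summing over the possible values of $\hat\jmath$, the other points contribute at most $(2n^2+1)e^{nR}/\mathsf W'$. Thus $\log\E_{\bar P}\Lambda=O(\log n)$.

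Under $P$, keep only the term $i^*$. Outside failure,
\[
\log\Lambda\ge\sum_t\big(a(X_t)+b(Y_t)\big)+\imath_Y^n-\imath_U^n-(\Theta_n-G_n)_+-2-(\log\nu\xi)_+.
\]
The right side has $L^2$ norm $O(n)$, so the failure event changes its mean by $O(1)$. By \eqref{eq:id}, $\E[\imath_Y^n-\imath_U^n]=nf(R)+\lambda\E[\Theta_n-G_n]$. Altogether,
\[
nE_n(R)\ge nE(R)-\E\rho(\Theta_n-G_n)-O(\log n).
\]
Apply \eqref{eq:steer} and let $\nu\to\infty$. \hfill$\blacksquare$

\section{Discussion}
For a scalar sensor, Theorem~\ref{thm:gap} bounds the gap by $\frac12+\log2<1.2$ nats, and the quantities in Theorem~\ref{thm:n} become
\begin{equation}
\lambda=\frac\gamma{\gamma+e^{2R}},\qquad\sigma^2=r-\frac{r^2}2,\qquad r=J(1-e^{-2R}).
\end{equation}

\begin{example}
Example~1 of \cite{EZW20} has $m=1$, $q=2$, unit variances and $\E Y_1Y_2=0.1$ under both hypotheses. The covariances of $X$ with $(Y_1,Y_2)$ are $(0.4,-11/15)$ under $P$ and $(0.1,-0.8)$ under $\bar P$. Then $U=(2Y_1-9Y_2)/11$, $P_{XU}=\bar P_{XU}$, $E_0=0$, $J=37/55$ and $\gamma=407/1051$. Thus $\sigma>0$ for every $R>0$. By Remark~\ref{rem}, the suboptimality observed in \cite{EZW20} for Gaussian test channels holds for all test channels and any number of letters. At one bit per sample, $E(R)\approx0.117$ and $\sigma\psi(\lambda)\approx0.098$ nats.
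\end{example}

The uniform bound in Theorem~\ref{thm:gap} comes from \eqref{eq:can}: a Gaussian information density has variance at most the dimension, however large its mean. No such bound holds over the finite-alphabet problems of \cite[Lemma 1]{EZW20}. For instance, let $X$ be uniform on $L$ symbols, let $U$ be $X$ erased with probability $1/2$, let $Y=(U,X)$, and let $\bar P=P_{XU}P_{Y|U}$. Then $I(M;Y|U)=I(M;X|U)=\frac12I(M;X)$ for every $M$, so the gap at $R=\frac12\log L$ is $\frac14\log L$.

We have not determined $\gap(m,q)$ exactly for any fixed dimensions, and our results make no claim about pairs that violate C.

\end{document}
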